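# REDUCING HALLUCINATIONS THROUGH SWITCHING GRADIENT STEPS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generative model should fit valid data while rarely producing invalid outputs. Anonymous (2026) showed that this non-convex problem can be solved efficiently in powerful, well-conditioned exponential families. Their algorithm searches over nested likelihood sublevels and solves a convex program on each. We give a short proof of their theorem that needs no such search. Each iteration tests the invalid mass and takes one stochastic gradient step, using an ordinary sample if the test accepts and an invalid sample otherwise. Until a nearly optimal model is accepted, both kinds of step approach the same point in expectation. The proof also removes the multiplicative slack in the hallucination rate and the separate tail assumption.

## 1 INTRODUCTION

A model fitted only to valid examples may still assign substantial probability to invalid ones. Hanneke et al. (2018) proposed controlling this probability through invalidity queries. Let $S$ be the measurable set of invalid outputs in a space $X$. The learner receives $x_1,\dots,x_n\notin S$ and may ask whether any output belongs to $S$. Given a family $\{p_\theta:\theta\in\Theta\}$ and a rate $\alpha$, the task is

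$$\min_{\theta\in\Theta}\mathcal L(\theta)\quad\text{subject to}\quad p_\theta(S)\le\alpha,\qquad \mathcal L(\theta)=-\frac1n\sum_{i=1}^n\log p_\theta(x_i).\tag{1}$$

We call $\theta$ *feasible* if it meets the constraint, and write $\mathcal L^\star$ for the optimal negative log-likelihood (NLL).

**The modeling requirement.** Even for Gaussians, the feasible set can be disconnected and deciding whether it is empty is NP-hard (Anonymous, 2026). That paper therefore introduces the following condition.

**Definition 1** (Powerfulness; Anonymous, 2026, Definition 2)**.** The family is *powerful* for the observations if, whenever $0<\beta<p_\theta(S)$, some $\theta'\in\Theta$ satisfies

$$p_{\theta'}(S)=\beta,\qquad \mathcal L(\theta')\le\mathcal L(\theta)+\log\frac{p_\theta(S)}{\beta}.$$

**Our result.** Theorem 8 of Anonymous (2026) concerns powerful exponential families with well-conditioned, sub-exponential statistics. It finds a model with NLL at most $\mathcal L^\star+\varepsilon$, invalid mass at most $(1+\varepsilon)\alpha$, and conditional KL divergence at most $\varepsilon$ from an optimum. It uses a number of optimization steps and truncated samples polynomial in $\log(1/\alpha)$, and a number of invalidity queries polynomial in $1/\alpha$.

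Theorem 4 below gives all of these conclusions, with invalid mass at most $\alpha$ and without the tail assumption. Beyond elementary convexity and probability, its proof uses only the derivatives of a log-partition function and the Chernoff bound.

### 1.1 Technical approach

Like the original proof, ours uses the convex function

$$F(\theta)=\mathcal L(\theta)+\log\frac{p_\theta(S)}{\alpha}.\tag{2}$$

The starting observation is that powerfulness gives $\max\{\mathcal L,F\}\ge\mathcal L^\star$ everywhere, with equality at a constrained optimum. The larger of the two functions is $\mathcal L$ at feasible points and $F$ at infeasible points. A mass test therefore tells us which function to decrease, without any knowledge of $\mathcal L^\star$.

Descent could still stall at an infeasible point where $F$ is flat. A small linear perturbation prevents this. We show that a single point $b$ then improves on every iterate that is not yet a solution, in whichever function the test selects (Proposition 6). The expected squared distance to $b$ falls by a fixed amount at each such step, so a solution must soon appear.

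This removes the following parts of the original argument.

| Task | Anonymous (2026) | This proof |
|---|---|---|
| Find the optimal NLL level | Grid search and bisection, using monotonicity and continuity of sublevel minima (Observation 6, Lemmas 13–14, Appendix F) | No search is made |
| Keep enough mass to sample from $S$ | A differential inequality across sublevels (Lemma 14) | Sample from $S$ only after the test finds large mass |
| Select the output | Boundary checks, estimated objective values, and three stopping cases (Appendices D, F, K.3) | Return the most likely accepted iterate |
| Bound conditional KL | Smoothness of $F$ and gaps between sublevel minima (Lemmas 5, 11, Appendix F) | One bound for all feasible, nearly optimal points |

### 1.2 Related work

The closest work is Anonymous (2026), which contains the only earlier proof of the theorem that we know. We take from it the function $F$ (up to a constant), the conditional KL identity, the common non-increasing direction and its limiting construction, and the idea of a linear perturbation. We prove what we need about each. Its nested search follows Karatapanis et al. (2025), who build on the truncated-statistics algorithms of Daskalakis et al. (2018) and Lee et al. (2023). Hanneke et al. (2018) and Rittler & Chaudhuri (2024) study the sample and query complexity of valid generation under other assumptions.

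Switching between objective and constraint steps, and returning the best accepted iterate, is due to Polyak (1967). Lan & Zhou (2020) give a stochastic version with estimated constraint values. Our squared-distance calculation is the standard one for these methods. Their guarantees require a convex constraint, and Fatkhullin et al. (2025) treat problems that become convex after a change of variables. The inequality $\max\{\mathcal L,F\}\ge\mathcal L^\star$ is an exact-penalty statement in the spirit of Zangwill (1967). Our contribution is to recognize this structure in powerfulness and to show that it makes switching work for (1).

## 2 MODEL AND ORACLE ACCESS

Let $p_\theta(x)=h(x)e^{\theta^\top T(x)-A(\theta)}$, where $A$ is finite on an open convex set $\Theta\subseteq\mathbb R^k$. As in the original model, $S$ has positive probability. Write $p_\theta^S$ for $p_\theta$ conditioned on $S$, and put $\widehat\mu=n^{-1}\sum_iT(x_i)$. Norms are Euclidean, and $e_1,\dots,e_k$ is the standard basis.

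Up to additive constants, $\mathcal L=A-\theta^\top\widehat\mu$ and $F=A_S-\theta^\top\widehat\mu$, where $A_S(\theta)=\log\int_She^{\theta^\top T}$. A log-partition function that is finite on an open set is smooth there, and its gradient and Hessian are the mean and covariance of $T$ (Brown, 1986, Chapter 2). Hence $\mathcal L$ and $F$ are smooth and convex, $p_\theta(S)$ is continuous, and

$$\nabla\mathcal L(\theta)=\mathbb E_{p_\theta}T-\widehat\mu,\qquad \nabla F(\theta)=\mathbb E_{p_\theta^S}T-\widehat\mu,\qquad \nabla^2\mathcal L(\theta)=\mathrm{Cov}_{p_\theta}(T).\tag{3}$$

On $S$ we have $\log(p_a^S/p_w^S)=F(w)-F(a)-(T-\widehat\mu)^\top(w-a)$. Taking expectations gives

$$\mathrm{KL}(p_a^S\|p_w^S)=F(w)-F(a)-\nabla F(a)^\top(w-a).\tag{4}$$

**Standing assumptions.** Fix $0<\alpha<1$ and let $H=2+\log(1/\alpha)$. We use the following hypotheses of the original theorem.

- **(A1)** The family is powerful for the observations.
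- **(A2)** $\lambda I\preceq\mathrm{Cov}_{p_\theta}(T)\preceq LI$ on $\Theta$, with $\lambda>0$.
- **(A3)** $\mathcal L$ attains its minimum $\mathcal L_0$ at some $\theta_0\in\Theta$. Writing $C_c=\{\theta\in\Theta:\mathcal L(\theta)\le\mathcal L_0+c\}$, the set $C_H$ is compact.
- **(A4)** We can obtain $\theta_0$, evaluate $T$ and $\mathcal L$, sample from $p_\theta$, query membership in $S$, and project onto a sublevel to any requested accuracy $\sigma$.

As in Anonymous (2026, Appendix K.4), an approximate projection returns a point of the sublevel within distance $\sigma$ of the exact projection. The original theorem also provides a *truncated oracle*, which samples $p_\theta^S$ whenever $p_\theta(S)\ge\alpha/e$. Our algorithm can use this oracle but does not require it.

**The search region.** All iterates lie in one compact convex set $C$. Put

$$C=C_{H-1},\qquad D=\sqrt{8H/\lambda},\qquad M=LD,\qquad B=3\sqrt k\,HM.$$

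By (A2), $C_H$ lies within distance $D/2$ of $\theta_0$. Thus it has diameter at most $D$, and $\mathcal L$ is $M$-Lipschitz on it. By (A3), its boundary points lie in the open set $\Theta$ and so have NLL exactly $\mathcal L_0+H$. They are therefore at distance at least $1/M$ from $C$. Consequently,

$$w\in C,\ \ \|y\|\le1/M\quad\Longrightarrow\quad w+y\in C_H\ \text{ and }\ \mathcal L(w+y)\le\mathcal L(w)+M\|y\|.\tag{5}$$

## 3 TRUNCATED ESTIMATES AND THE MASS TEST

We need two routine estimates, proved in Appendices A and B. The first bounds the stochastic gradients.

**Lemma 2** (Second moment)**.** *Let $w\in C$. Suppose that $Z\sim p_w$, or that $Z\sim p_w^S$ and $p_w(S)\ge\alpha/e$. Then $\mathbb E\|T(Z)-\widehat\mu\|^2\le B^2$.*

The *mass test* at $w$, with tolerance $0<\eta\le1$, queries $m$ fresh samples from $p_w$. It accepts if the invalid fraction is at most $\alpha e^{-\eta/2}$ and rejects otherwise. We say that it *errs* if it accepts when $p_w(S)>\alpha$ or rejects when $p_w(S)<\alpha e^{-\eta}$.

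**Lemma 3** (Mass test)**.** *At every $w$, the test errs with probability at most $\exp(-m\alpha\eta^2/36)$.*

## 4 OPTIMIZATION IN THE FIXED FAMILY

**Theorem 4** (Generation at a prescribed hallucination rate)**.** *Assume (A1)–(A4), and let $0<\varepsilon\le1$ and $0<\delta<1/2$. Problem (1) has an optimum. With probability at least $1-\delta$, Algorithm 1 returns $\widehat\theta$ such that, for every optimum $\theta_\alpha^\star$,*

$$\mathcal L(\widehat\theta)\le\mathcal L(\theta_\alpha^\star)+\varepsilon,\qquad p_{\widehat\theta}(S)\le\alpha,\qquad \mathrm{KL}(p^S_{\theta_\alpha^\star}\|p^S_{\widehat\theta})\le\varepsilon.$$

*After $\widehat\mu$ is formed, the numbers of projections, evaluations, and truncated samples are polynomial in $k$, $L/\lambda$, $1/\varepsilon$, $\log(1/\alpha)$, and $\log(1/\delta)$. The numbers of ordinary samples and invalidity queries are at most $1/\alpha$ times such a polynomial. The running time is polynomial in these counts and the costs of the operations in (A4).*

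**The parameters.** We use an accuracy $\eta$, a perturbation size $\rho$, and a margin $\xi$:

$$\eta=\frac{\lambda\varepsilon^2}{40B^2},\qquad \rho=\frac\eta D,\qquad \xi=\frac{\rho\eta}{M\sqrt k}.\tag{6}$$

Since $DM=8HL/\lambda\ge1$ and $B^2\ge M^2\ge\lambda$, these satisfy $\eta\le\varepsilon/40$, $\rho\le B$, and $\xi\le\eta$.

### 4.1 The common direction and a common target

Definition 1 says that the invalid mass can be lowered to any positive level without increasing $F$. We use it only through the next lemma, whose second part is due to Anonymous (2026, Proposition 9).

**Lemma 5** (Consequences of powerfulness)**.**

*(a) Problem (1) has an optimum, $\mathcal L^\star\le\mathcal L_0+H-2$, and $\max\{\mathcal L,F\}\ge\mathcal L^\star$ on $\Theta$.*

*(b) There is a unit vector $u$ with $u^\top\nabla F\le0$ on $\Theta$.*

*Proof.* (a) For every $\theta$ there is a feasible $\theta'$ with $\mathcal L(\theta')\le\max\{\mathcal L(\theta),F(\theta)\}$. Indeed, take $\theta'=\theta$ if $\theta$ is feasible, and otherwise apply Definition 1 with $\beta=\alpha$. This proves the last claim. At $\theta=\theta_0$ it gives a feasible point in $C_{H-2}$. The feasible part of $C_{H-2}$ is compact, so it contains an optimum.

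(b) Definition 1 gives points $\theta_j$ with $p_{\theta_j}(S)\to0$ and $F(\theta_j)\le F(\theta_0)$. The function $F$ lies above its tangent plane at $\theta_0$, and $\mathcal L$ lies below a quadratic by (A2). So $\log(p_\theta(S)/\alpha)=F(\theta)-\mathcal L(\theta)$ is bounded below on bounded sets, which forces $\|\theta_j\|\to\infty$. Along a subsequence, $\theta_j/\|\theta_j\|$ tends to a unit vector $u$. For any $\theta\in\Theta$, convexity gives

$$\nabla F(\theta)^\top(\theta_j-\theta)\le F(\theta_0)-F(\theta).$$

Divide by $\|\theta_j\|$ and take the limit. □

The next proposition is the main step. The point $b$ appears only in the analysis.

**Proposition 6** (Common target)**.** *There are $v\in\{\pm e_1,\dots,\pm e_k\}$ and $b\in C$ such that, for every $w\in C$:*

*(i) if $\mathcal L(w)>\mathcal L^\star+5\eta$, then $\nabla\mathcal L(w)^\top(w-b)\ge\xi$;*

*(ii) if $p_w(S)\ge\alpha e^{-\eta}$, then $(\nabla F(w)-\rho v)^\top(w-b)\ge\xi$.*

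*Proof.* Choose a signed basis vector $v$ with $v^\top u\ge1/\sqrt k$, and put $F_v(\theta)=F(\theta)-\rho v^\top\theta$. Let $b$ minimize $F_v$ on

$$Q=\{\theta\in\Theta:\mathcal L(\theta)\le\mathcal L^\star+4\eta\}.$$

By Lemma 5(a), $Q$ is a nonempty compact subset of $C$. Claim (i) follows from convexity, since $\mathcal L(w)-\mathcal L(b)>\eta\ge\xi$.

For (ii), it suffices to find $w'\in Q$ with $F_v(w)-F_v(w')\ge\xi$, because

$$\nabla F_v(w)^\top(w-b)\ge F_v(w)-F_v(b)\ge F_v(w)-F_v(w').$$

If $\mathcal L(w)\le\mathcal L^\star+3\eta$, take $w'=w+(\eta/M)u$, which lies in $Q$ by (5). This move does not increase $F$, and it lowers the linear term by at least $\rho\eta/(M\sqrt k)=\xi$.

Otherwise, take $w'$ to be an optimum of (1). The mass bound at $w$ and the feasibility of $w'$ give

$$F(w)\ge\mathcal L(w)-\eta>\mathcal L^\star+2\eta\ge F(w')+2\eta.$$

Hence $F_v(w)-F_v(w')\ge2\eta-\rho D=\eta\ge\xi$. □

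### 4.2 The KL bound and the switching algorithm

The KL guarantee will follow from the other two guarantees.

**Lemma 7** (Conditional KL)**.** *Let $a$ be an optimum of (1) with $p_a(S)\ge\alpha e^{-\eta}$. Every feasible $w$ with $\mathcal L(w)\le\mathcal L^\star+5\eta$ satisfies $\mathrm{KL}(p_a^S\|p_w^S)\le\varepsilon$.*

*Proof.* Put $d=w-a$. Since $F(w)\le\mathcal L^\star+5\eta$ and $F(a)\ge\mathcal L^\star-\eta$, identity (4) bounds the divergence by $6\eta-\nabla F(a)^\top d$. As $6\eta\le\varepsilon/2$, it remains to show that $\nabla F(a)^\top d\ge-\varepsilon/2$.

If $\nabla\mathcal L(a)^\top d<0$, then $\mathcal L(a+td)<\mathcal L^\star$ for small $t>0$. Lemma 5(a) forces $F(a+td)\ge\mathcal L^\star\ge F(a)$, so $\nabla F(a)^\top d\ge0$.

If $\nabla\mathcal L(a)^\top d\ge0$, strong convexity gives $\frac\lambda2\|d\|^2\le\mathcal L(w)-\mathcal L(a)\le5\eta$. By (3) and Lemma 2, $\|\nabla F(a)\|\le B$. Therefore $|\nabla F(a)^\top d|\le B\sqrt{10\eta/\lambda}=\varepsilon/2$. □

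The algorithm tries all $2k$ choices of $v$. Its step size, projection accuracy, run length, and number of repetitions are

$$\gamma=\frac{\xi}{4B^2},\qquad \sigma=\frac{\gamma\xi}{4D},\qquad N=\left\lceil\frac{4D^2}{\gamma\xi}\right\rceil,\qquad R=\left\lceil\log_2\frac2\delta\right\rceil.$$

There are $J=2kRN$ steps in total. Each mass test uses $m=\lceil36\alpha^{-1}\eta^{-2}\log(2J/\delta)\rceil$ samples.

> **Algorithm 1** Switching gradient steps
>
> For each $v\in\{\pm e_1,\dots,\pm e_k\}$, make $R$ independent runs. A run starts at $w_1=\theta_0$ and does the following for $t=1,\dots,N$.
>
> 1. Apply the mass test at $w_t$.
> 2. If it accepts, draw a fresh $Z\sim p_{w_t}$ and set $g_t=T(Z)-\widehat\mu$.
> 3. If it rejects, draw $Z\sim p^S_{w_t}$ and set $g_t=T(Z)-\widehat\mu-\rho v$.
> 4. Let $w_{t+1}$ be the projection of $w_t-\gamma g_t$ onto $C$, to accuracy $\sigma$.
>
> Return the accepted iterate of smallest NLL over all runs, or $\theta_0$ if none was accepted.

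Line 3 may call the truncated oracle, since a rejection without error implies $p_{w_t}(S)\ge\alpha/e$. It may instead reuse the first invalid sample from the test. A rejecting test always contains one, and conditional on the test's validity labels that sample has law $p_{w_t}^S$.

### 4.3 How the algorithm meets all three guarantees

*Proof of Theorem 4.* An optimum exists by Lemma 5(a). Call a step *decisive* if its test errs, or if it accepts an iterate with NLL at most $\mathcal L^\star+5\eta$.

**Reaching a decisive step.** Take $v$ and $b$ from Proposition 6 and consider one run with this $v$. Let $E_t$ be the event that none of its first $t$ steps is decisive. Condition on the earlier steps and on the validity labels in test $t$, which together determine $w_t$ and $E_t$.

On $E_t$, either $w_t$ is accepted and $\mathcal L(w_t)>\mathcal L^\star+5\eta$, or it is rejected and $p_{w_t}(S)\ge\alpha e^{-\eta}$. In both cases (3), Proposition 6, and Lemma 2 give the conditional bounds

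$$\mathbb E[g_t]^\top(w_t-b)\ge\xi,\qquad \mathbb E\|g_t\|^2\le(B+\rho)^2\le4B^2.$$

Exact projection does not increase the distance to $b$. The projection error adds at most $2D\sigma$ to the squared distance, because the exact and approximate projections both lie in $C$. So on $E_t$, conditionally,

$$\mathbb E\|w_{t+1}-b\|^2\le\|w_t-b\|^2-2\gamma\xi+4\gamma^2B^2+2D\sigma=\|w_t-b\|^2-\frac{\gamma\xi}2.$$

Now take full expectations, and write $\Delta_t=\mathbb E[\mathbf 1_{E_{t-1}}\|w_t-b\|^2]$. Since $E_N\subseteq E_t\subseteq E_{t-1}$,

$$0\le\Delta_{t+1}\le\Delta_t-\frac{\gamma\xi}2\Pr(E_N)\qquad(1\le t\le N).$$

Summing and using $\Delta_1\le D^2$ gives $\Pr(E_N)\le2D^2/(N\gamma\xi)\le1/2$.

**Likelihood and validity.** Some step in the $R$ runs with this $v$ is therefore decisive, except with probability $2^{-R}\le\delta/2$. By Lemma 3 and a union bound, none of the $J$ tests errs, except with probability $\delta/2$. Suppose both events hold. Then every accepted iterate is feasible, and at least one has NLL at most $\mathcal L^\star+5\eta$. Hence

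$$p_{\widehat\theta}(S)\le\alpha,\qquad \mathcal L(\widehat\theta)\le\mathcal L^\star+5\eta\le\mathcal L^\star+\varepsilon.$$

**Conditional KL.** Let $a$ be any optimum. If $p_a(S)\ge\alpha e^{-\eta}$, apply Lemma 7. Otherwise the constraint is slack at $a$, so $a$ is a local minimizer of the strongly convex function $\mathcal L$ and equals $\theta_0$. The first test then accepts $\theta_0$, because rejecting would be an error. Thus $\widehat\theta=\theta_0=a$ and the divergence is zero.

**Accounting for the costs.** A step uses one projection, at most one evaluation each of $T$ and $\mathcal L$, at most one truncated sample, at most $m+1$ ordinary samples, and $m$ queries. With $\kappa=L/\lambda$, substitution gives

$$\frac1\eta=\frac{2880\,kH^3\kappa^2}{\varepsilon^2},\qquad J=O\!\left(\frac{k^3H^6\kappa^4}{\eta^4}\log\frac1\delta\right),\qquad m=O\!\left(\frac{\log(J/\delta)}{\alpha\eta^2}\right).$$

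The ratio $D/\sigma$ is at most $N$, so inverse-polynomial projection accuracy suffices. These bounds have the stated form. □

**Scope.** Like the original theorem, this is a statement about empirical likelihood with a noiseless invalidity oracle. The polynomial exponents are large, and we do not claim to improve the original running time.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been formally verified.

## A PROOF OF THE TRUNCATED ESTIMATE

Anonymous (2026, Appendix B) notes that tail bounds follow when every parameter can be moved by a fixed radius within $\Theta$. Working in $C_{H-1}$ provides such a radius, by (5). This is why we need no tail assumption.

*Proof of Lemma 2.* For $y=\pm e_i/M$, the form of the density and (5) give

$$\mathbb E_{p_w}e^{y^\top(T-\widehat\mu)}=e^{\mathcal L(w+y)-\mathcal L(w)}\le e^H.$$

So $Y=|T_i-\widehat\mu_i|/M$ satisfies $\mathbb E_{p_w}e^Y\le2e^H$. Conditioning on an event of probability at least $\alpha/e$ multiplies this bound by at most $e/\alpha=e^{H-1}$. Under either law in the lemma, therefore, $\mathbb Ee^{1+Y}\le2e^{2H}\le e^{3H}$. The function $\log^2$ is increasing and concave on $[e,\infty)$, so Jensen's inequality gives

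$$\mathbb EY^2\le\mathbb E\log^2(e^{1+Y})\le9H^2.$$

Multiply by $M^2$ and sum over the $k$ coordinates. □

## B PROOF OF THE MASS-TEST BOUND

We use the Chernoff bound in the following form (Mitzenmacher & Upfal, 2005, Theorems 4.4 and 4.5). If $\widehat p$ is the mean of $m$ independent Bernoulli($p$) variables and $0<s<1$, then each of the events $\widehat p\ge(1+s)p$ and $\widehat p\le(1-s)p$ has probability at most $e^{-mps^2/3}$.

*Proof of Lemma 3.* Put $\beta=\alpha e^{-\eta}\ge\alpha/3$ and $s=e^{\eta/2}-1\in[\eta/2,1)$. The acceptance probability decreases with the invalid mass, so it suffices to bound rejection at mass $\beta$ and acceptance at mass $\alpha$. The threshold of the test is

$$\alpha e^{-\eta/2}=(1+s)\beta=(1-se^{-\eta/2})\alpha.$$

Both probabilities are therefore at most $e^{-m\beta s^2/3}\le e^{-m\alpha\eta^2/36}$. □
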